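\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\bis}{\sim_{\mathrm{d}}}
\newcommand{\coef}{\mathsf{c}}

\title{Deciding Distribution-based Bisimilarity Almost Everywhere
for Invertible Hybrid Systems with Bounded Polyhedral Guards and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-based bisimilarity for labelled Markov processes given by
finitely many modes, bounded polyhedral guards, polynomial updates with polynomial
inverses, and non-degenerate Gaussian noise at every step. For any two modes we
compute, up to a null set, the set of starting points at which they are bisimilar.
If no step is hidden, bisimilarity at almost every point is decidable in polynomial
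time in each fixed dimension, and is PSPACE-complete in general. Without the noise it
is undecidable in dimension two. The same method decides whether two unbounded
reachability probabilities agree almost everywhere as functions of the starting point.
For affine updates, no hidden steps and an observable final position, it decides
bisimilarity of two given finitely supported rational distributions, with no
exceptional set. The algorithms come from an exact reduction to a finite weighted
automaton built from the corners of the guards.
\end{abstract}

\section{Introduction}
\subsection{Labelled Markov Processes with Gaussian Noise}
A labelled Markov process (LMP) answers each action by moving to a random state or by
blocking. Its state space may be continuous. Yang, Jansen and Zhang~\cite{YJZ17}
defined a bisimulation between the subdistributions of an LMP, and showed that two
subdistributions are bisimilar exactly when every word of actions is survived with the
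same probability from both. They characterised this relation by a logic and by a
metric. We ask whether it can be \emph{decided} for the kind of system that motivates
their work.

\begin{example}\label{ex:rooms}
In the heating model of~\cite{AKLP10,YJZ17}, the vector $x\in\R^d$ of room
temperatures moves to $Ax+b+W$. The matrix $A$ describes heat exchange and is
invertible when the exchange rates are small. The vector $b$ depends on which heaters
are on, and $W$ is Gaussian. Let the heaters be run by a controller that has finite
memory, receives commands, compares temperatures with thresholds and tosses coins.
The process blocks when a temperature leaves a bounded safe range. Given two
controllers, do they give the same probability of staying safe, for every sequence of
commands and almost every initial $x$?
\end{example}

Two obstacles stand in the way of an algorithm. Without noise, threshold tests and
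affine updates simulate Turing machines~\cite{KCG94}. With noise, the probability of
surviving $n$ steps is an integral whose dimension grows with $n$. Such integrals can
be approximated, but approximations never prove two of them equal.

We show that the noise removes both obstacles. The survival probability, as a function
of the starting point, retains a record of the corners of all guards met along the way.
This record can be read off step by step, and a finite weighted automaton generates it.
No integral has to be evaluated.

\subsection{Related Work and Motivation}
On finite state spaces, distribution-based equivalences are decided by linear algebra,
following Sch\"utzenberger~\cite{Sch61} and Tzeng~\cite{Tz92};
see~\cite{DHR08,FZ14,HKK14}. Several infinite models have been treated exactly.
Hermanns, Kr\v{c}\'al and K\v{r}et\'{\i}nsk\'y~\cite{HKK14} handle a class of
stochastic automata with exponential clocks. Kiefer et al.~\cite{KMOWW13} allow
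counters that are never tested. Darwin and Kiefer~\cite{DK20} allow continuous
observations of finitely many hidden states. Pola et al.~\cite{PMSD16} characterise
equivalences of linear stochastic systems, which have no guards. For probabilistic
programs, Chen et al.~\cite{CKKW22} compare certain integer loops with loop-free
specifications, and Chatterjee et al.~\cite{CGNZ24} give certificates of
inequivalence. We know of no earlier procedure that decides an exact equivalence when
a Gaussian continuous state is carried from step to step and tested by guards.
Such systems are usually analysed by approximation~\cite{AKLP10,BA17}.

It is an old idea that noise makes hybrid systems easier to
analyse~\cite{Fr99,AB01,MS99}. In that work the noise destroys fine information about
the state, and the results concern robust behaviour. We use a different property:
Gaussian convolution is injective and its output is analytic. The resulting answers are
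exact, and do not change when all the noise is scaled by a positive factor.

Our proof uses several known ideas. Darwin and Kiefer~\cite{DK20} reduce a continuous
problem to a finite one through linear independence of densities; this is the closest
method to ours. Our independence statement rests on a theorem of Borel on entire
functions. The jumps of Sect.~\ref{sec:jumps} are a form of Hadwiger's flag invariants
from the theory of scissors congruence~\cite{Had57}. For hidden steps we use the
theorem of Harju and Karhum\"aki on multitape automata~\cite{HK91,Wor13}.

Our model, the \emph{Gaussian hybrid system}, has rational data, bounded polyhedral
guards and non-degenerate Gaussian noise on every edge. Its updates are polynomial
maps with polynomial inverses or, in dimension one, arbitrary non-constant polynomials.
Our contributions for this model are as follows.
\begin{itemize}
\item We characterise almost-everywhere equality of survival probabilities by a finite
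weighted automaton (Sect.~\ref{sec:char}).
\item We compute, up to a null set, the points at which two modes are bisimilar, even
with loops of hidden steps. Without hidden steps this takes polynomial time in fixed
dimension (Sect.~\ref{sec:modes}).
\item We decide almost-everywhere equality of unbounded reachability probabilities.
Such an equality turns out to force equality of the laws of the hitting times
(Sect.~\ref{sec:reach}).
\item For affine updates, no hidden steps and an observable final position, we decide
bisimilarity of given finitely supported rational subdistributions
(Sect.~\ref{sec:given}).
\item Without hidden steps, almost-everywhere bisimilarity is PSPACE-complete when the
dimension is part of the input. It becomes undecidable when the noise is removed
(Sect.~\ref{sec:lower}).
\end{itemize}

\section{Gaussian Hybrid Systems}
The published results that we use are stated in Appendix~\ref{app:facts}.
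The longer proofs are in the later appendices.

\subsection{The Model and Its Bisimilarity}
An LMP has a measurable state space $S$ and a subprobability kernel $\tau_a$ for each
action $a$ in a countable set. For a subdistribution $\mu$ put $\mu_\varepsilon=\mu$
and $\mu_{wa}=\int\tau_a(s,\cdot)\,\mu_w(\mathrm{d}s)$, where $\varepsilon$ is the empty
word. Bisimilarity $\bis$ is the largest relation in which related subdistributions
have equal mass and related $a$-successors for every $a$.
By~\cite[Sect.~4]{YJZ17},
\begin{equation}\label{eq:trace}
\mu\bis\nu \quad\Longleftrightarrow\quad \mu_w(S)=\nu_w(S)\text{ for all words }w .
\end{equation}

A \emph{guard} is a bounded subset of $\R^d$ defined by finitely many strict affine
inequalities with rational coefficients. A real polynomial map $\R^d\to\R^d$ is
\emph{admissible} if it has a polynomial inverse, or if $d=1$ and it is not constant.
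Examples are the invertible affine maps, the H\'enon maps, the logistic maps, and the
symplectic Euler step of a mechanical system with a polynomial force.

\begin{definition}\label{def:ghs}
A \emph{Gaussian hybrid system} (GHS) of dimension $d\ge1$ has a finite set $\Act$ of
actions, a finite set $Q$ of modes, each either \emph{stable} or \emph{internal}, and
finitely many edges $e=(q_e,a_e,P_e,c_e,F_e,\Sigma_e,q'_e)$, where
\begin{itemize}
\item $q_e,q'_e\in Q$ are the source and the target;
\item the label $a_e$ is in $\Act$ if $q_e$ is stable, and is $\varepsilon$ if $q_e$ is
internal;
\item $P_e$ is a guard and $c_e>0$ is a rational weight;
\item $F_e$ is an admissible map with rational coefficients;
\item $\Sigma_e$ is a rational positive definite matrix.
\end{itemize}
We require $\sum_{e:\,q_e=q,\,a_e=a}c_e1_{P_e}(x)\le1$ for all $q$, $a$ and $x$.
\end{definition}

A GHS defines an LMP on the pairs $(q,x)$ with $q$ stable and $x\in\R^d$. On action
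$a$, each edge $e$ with source $q$ and label $a$ is taken with probability
$c_e1_{P_e}(x)$, and the process blocks with the remaining probability. The edge leads
to $(q'_e,F_e(x)+W)$, where $W\sim\mathcal N(0,\Sigma_e)$ is drawn afresh. While the
mode is internal, further edges are taken by the same rule. These are the hidden
steps. The transition ends on arrival in a stable mode.

To compare two systems we take their disjoint union. In complexity statements,
numbers are binary, polynomials are listed densely, and the input is promised to
satisfy Def.~\ref{def:ghs}.

\begin{example}\label{ex:cut}
Let $d=1$, let all modes be stable and all variances be $1$. Mode $q_1$ has an
$a$-edge to $r_1$ with weight $1$ and update $x$. Mode $q_2$ has two $a$-edges to $r_2$
with weights $\frac12$ and updates $x$ and $x-1$. These three edges have guard $(0,1)$.
Mode $r_1$ has a $b$-edge with guard $(0,2)$ and weight $\frac12$, and $r_2$ has one
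with guard $(0,1)$ and weight $1$. Both lead to a mode without edges. For $x\in(0,1)$,
the word $ab$ is survived from $(q_1,x)$ and from $(q_2,x)$ with probability
$\frac12\Pr[0<x+W<2]$. So $\delta_{(q_1,x)}\bis\delta_{(q_2,x)}$. The two states are not
state-bisimilar, since only the second can reach a state where $b$ is certain to
succeed.
\end{example}

\subsection{Equations for Survival Probabilities}
Let $\gamma$ be the standard Gaussian density on $\R^d$, and put
$G_\Sigma u(z)=\mathbb E\,u(z+W)$ for $W\sim\mathcal N(0,\Sigma)$. Let $\mathcal K$ be
the real span of the constant $1$ and of all $\gamma\circ\phi$ with $\phi$ admissible.
The next definition covers both the backward and the forward equations of a system.

\begin{definition}
A \emph{scheme} has modes and edges as in Def.~\ref{def:ghs}, with arbitrary labels in
$\Act\cup\{\varepsilon\}$ and no bound on the sums of weights. It also has finitely many
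\emph{exits} $(q,a,P,\theta)$, where $a\in\Act\cup\{\varepsilon\}$, $P$ is a guard and
$\theta\in\mathcal K$. For $w\in\Act^*$ define functions on $\R^d$ by
\begin{align}
V^1_w(q)&=\sum_{\text{exits }(q,a,P,\theta):\ a=w}1_P\,\theta, \label{eq:V1}\\
V^{n+1}_w(q)&=\sum_{e,w':\ q_e=q,\ w=a_ew'}
   c_e\,1_{P_e}\cdot\bigl(G_{\Sigma_e}V^n_{w'}(q'_e)\bigr)\circ F_e . \label{eq:Vn}
\end{align}
The scheme is \emph{convergent} if $\sum_n\|V^n_w(q)\|_\infty<\infty$ for all $q$ and
$w$. In that case we put $V_w(q)=\sum_{n\ge1}V^n_w(q)$.
\end{definition}

The \emph{scheme of a GHS} has the same modes and edges, and one exit
$(q_e,a_e,P_e,c_e)$ for each edge $e$ with a stable target.

\begin{lemma}\label{lem:scheme}
The scheme of a GHS is convergent. The value $V^n_w(q)(x)$ is the probability that the
run from $(q,x)$ on input $w$ consumes $w$ and ends in a stable mode after exactly $n$
edges. In particular, $V_w(q)(x)=(\delta_{(q,x)})_w(S)$ for stable $q$ and
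$w\ne\varepsilon$.
\end{lemma}
\begin{proof}
The interpretation follows by conditioning on the first edge. Let $B$ be a ball
containing all guards, and let $\rho=\max_e\sup_z\mathcal N(z,\Sigma_e)(B)$, so that
$\rho<1$. Every $V^n_w(q)$ vanishes outside $B$. For given $q$ and $w$, the edges in
\eqref{eq:Vn} all have the same label, so their probabilities add up to at most $1$.
Hence $\|V^n_w(q)\|_\infty\le\rho^{n-1}$. \qed
\end{proof}

For a GHS or a scheme, let $\mathcal H$ be the set of hyperplanes given by the
inequalities of its guards. The \emph{cells} are the connected components of
$\R^d\setminus\bigcup\mathcal H$. We write $h=|\mathcal H|$, and $k$ for the number of
distinct covariance matrices.

\section{Automata Characterisation}\label{sec:char}
Each step of \eqref{eq:Vn} consists of a convolution, an update and a guard. We first
show how to undo the convolution and the update inside a sum. We then show that the
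guard can be replaced by finitely many corners.

\subsection{Separating Gaussian Convolutions}
Call admissible maps $\phi$ and $\phi'$ \emph{congruent} if $\phi'=\iota\circ\phi$ for a
Euclidean isometry $\iota$, translations included. Congruent maps cannot be told apart
behind a convolution, because $(\gamma*u)\circ\iota=\gamma*(u\circ\iota)$. For bounded
supports this is the only source of linear relations.

\begin{lemma}\label{lem:sep}
Let $\phi_1,\dots,\phi_r$ be admissible and pairwise non-congruent. Let
$\mu_1,\dots,\mu_r$ be finite signed measures with bounded support, and let $c\in\R$. If
\[
c+\sum_{i=1}^r(\gamma*\mu_i)\circ\phi_i=0\quad\text{on }\R^d,
\]
then $c=0$ and $\mu_1=\dots=\mu_r=0$.
\end{lemma}

\subsection{Jumps at Corners}\label{sec:jumps}
Let $Y$ be a real vector space. A \emph{step function} for a finite set of hyperplanes
is a function $s:\R^d\to Y$ that is constant on each of its cells. We ignore values on
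finitely many hyperplanes. The jump of $s$ across $\{x_d=0\}$ is the step function on
$\R^{d-1}$ given by
\[
\partial s(x')=\lim_{t\downarrow0}\bigl(s(x',t)-s(x',-t)\bigr),
\]
where the difference is constant for small $t$. Repeating this $d$ times gives an
element $\partial^ds\in Y$.

An affine bijection $\ell=(\ell_1,\dots,\ell_d)$ is \emph{adapted} to a set of
hyperplanes if the set contains $H_1,\dots,H_d$ with
$\{\ell_i=\dots=\ell_d=0\}=H_i\cap\dots\cap H_d$ for every $i$.

\begin{lemma}\label{lem:jump}
Let $s$ be a step function for a finite set $\mathcal G$ of hyperplanes.

(1) If $\ell$ is an affine bijection and $\partial^d(s\circ\ell^{-1})\ne0$, then $\ell$
is adapted to $\mathcal G$.

(2) If $s\ne0$ has bounded support, then $\partial^d(s\circ\iota^{-1})\ne0$ for some
isometry $\iota$.
\end{lemma}
\begin{proof}
Both claims are trivial for $d=0$, and we use induction.

(1) After a change of coordinates, $\ell$ is the identity. If $H_d=\{x_d=0\}$ is not in
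$\mathcal G$, then almost every point of $H_d$ lies in a cell, and $\partial s=0$.
Otherwise $\partial s$ is a step function for the hyperplanes of $H_d$ of the form
$H\cap H_d$ with $H\in\mathcal G$. Apply the induction hypothesis to it.

(2) The function $s$ is non-zero on some cell and zero on the unbounded cells. So it
takes different values on two cells with a common facet. Move the hyperplane of this
facet to $\{x_d=0\}$ by an isometry. Now $\partial s$ is non-zero and has bounded
support. Take the isometry of $\R^{d-1}$ given by the induction hypothesis and extend
it by fixing $x_d$. \qed
\end{proof}

Let $\mathcal O$ be the space of real functions on $\R^d$ that extend to entire
functions on $\mathbb C^d$. Let $\mathcal U$ be the space of finite sums
$u=\sum_i1_{P_i}f_i$, up to null sets, where the $P_i$ are bounded open polytopes and
$f_i\in\mathcal O$. On each cell of the facet hyperplanes, $u$ agrees with a unique
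element of $\mathcal O$. Thus $u$ determines an $\mathcal O$-valued step function with
bounded support, which is zero only if $u=0$. Let $Ju\in\mathcal O$ be the result of
applying $\partial^d$ to this step function. The map $J$ is linear, and for every affine
bijection $\ell$,
\begin{equation}\label{eq:J}
J\bigl((1_Pf)\circ\ell^{-1}\bigr)=j(P,\ell)\;f\circ\ell^{-1},
\qquad\text{where } j(P,\ell)=\partial^d1_{\ell(P)}\in\mathbb Z .
\end{equation}

A \emph{$\Sigma$-frame} is an affine map $\ell(x)=Lx+b$ with $L\Sigma L^{\top}=I$. In the
coordinates $\ell$, noise of covariance $\Sigma$ is standard. Let
$\mathcal D\subseteq\mathcal O$ be spanned by $\mathcal K$ and all $(\gamma*u)\circ\phi$
with $u\in\mathcal U$ and $\phi$ admissible. Lemmas~\ref{lem:sep} and~\ref{lem:jump}
together give linear operators that remove one step of \eqref{eq:Vn}.

\begin{proposition}\label{prop:deriv}
There are a linear map $\kappa:\mathcal D\to\mathcal K$ and, for each admissible $\phi$,
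a linear map $D_\phi:\mathcal D\to\mathcal O$ with the following properties.

(1) For $\theta\in\mathcal K$ we have $\kappa\theta=\theta$ and $D_\phi\theta=0$.

(2) Let $f=(G_\Sigma u)\circ F$ with $u\in\mathcal U$, $\Sigma$ positive definite and
$F$ admissible. Then $f\in\mathcal D$ and $\kappa f=0$. If $\phi=\ell\circ F$ for a
$\Sigma$-frame $\ell$, then $\ell$ is unique and $D_\phi f=J(u\circ\ell^{-1})$. For all
other $\phi$ we have $D_\phi f=0$.

(3) If $f\in\mathcal D$, $\kappa f=0$ and $D_\phi f=0$ for all $\phi$, then $f=0$.
\end{proposition}

\subsection{The Corner Automaton}
Fix a convergent scheme, two modes $q_1,q_2$ and a cell $C$. Let $\mathcal L$ be the set
of maps that are adapted to $\mathcal H$ and are a $\Sigma_e$-frame for some edge $e$.
This set is finite: a covariance and a chain of intersections of hyperplanes fix an
orthonormal coordinate system up to signs (Lemma~\ref{lem:build}). We add a symbol $*$
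for the start. In compositions it stands for the identity map, and we put $j(P,*)=1$ if
$C\subseteq P$ and $j(P,*)=0$ otherwise.

\begin{definition}
The \emph{corner automaton} has the states $Q\times(\mathcal L\cup\{*\})$.
\begin{itemize}
\item Its initial row vector $\pi$ is the unit vector of $(q_1,*)$ minus that of
$(q_2,*)$.
\item For $a\in\Act\cup\{\varepsilon\}$ and admissible $\phi$, its transition matrix is
\[
M_{a,\phi}\bigl((q,\ell),(q',\ell')\bigr)=\sum_e c_e\,j(P_e,\ell).
\]
The sum is over the edges $e$ from $q$ to $q'$ with label $a$ for which
$\ell'\in\mathcal L$ is a $\Sigma_e$-frame and $\ell'\circ F_e\circ\ell^{-1}=\phi$.
It is empty if $\ell'=*$.
\item For $a\in\Act\cup\{\varepsilon\}$, its final column vector has the entries
\[
\eta_a(q,\ell)=\sum_{\text{exits }(q,a,P,\theta)}j(P,\ell)\;\theta\circ\ell^{-1}
\ \in\ \mathcal K .
\]
\end{itemize}
Let $\Phi$ be the finite set of maps $\phi$ for which some $M_{a,\phi}$ is non-zero. For
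$w\in\Act^*$ and $\phi_1\cdots\phi_n\in\Phi^*$ put
\[
\coef(w,\phi_1\cdots\phi_n)=\sum_{w=a_1\cdots a_na}
\pi\,M_{a_1,\phi_1}\cdots M_{a_n,\phi_n}\,\eta_a ,
\]
where $a_1,\dots,a_n,a$ range over $\Act\cup\{\varepsilon\}$.
\end{definition}

A letter $\phi$ is a single update, written in the coordinates of one corner before it
and one corner after it. Updates are never composed with each other, which is why
finitely many letters suffice. For the scheme of a GHS, the entries of $\eta_a$ are
rational constants.

\begin{theorem}\label{thm:char}
For a convergent scheme, modes $q_1,q_2$, a cell $C$ and a word $w$, the following are
equivalent.

(1) $V_w(q_1)=V_w(q_2)$ on a subset of $C$ of positive Lebesgue measure.

(2) $V^n_w(q_1)=V^n_w(q_2)$ on all of $C$, for every $n\ge1$.

(3) $\coef(w,\beta)=0$ for every $\beta\in\Phi^*$.
\end{theorem}

\begin{example}
In Example~\ref{ex:cut} take $C=(0,1)$, $w=ab$ and the maps $\phi(x)=x-v$. Mode $q_1$
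contributes $\frac12,0,-\frac12$ for $v=0,1,2$. The two edges of $q_2$ contribute
$\frac12,-\frac12,0$ and $0,\frac12,-\frac12$. Their corners at $v=1$ cancel, and the
totals agree. The maps $\phi(x)=v-x$ give the same numbers with opposite signs.
\end{example}

Frames involve square roots, but this does not affect the construction.

\begin{lemma}\label{lem:build}
The corner automaton has at most $N=|Q|\,(1+k(2h)^d)$ states. For fixed $d$, its
matrices and the numbers $j(P,\ell)$ can be computed in polynomial time. For arbitrary
$d$, its states and letters have names of polynomial length, and each matrix entry and
each $j(P,\ell)$ can be computed in polynomial space.
\end{lemma}

\section{Decidability}
\subsection{Bisimilarity of Modes}\label{sec:modes}
Given two stable modes $q_1,q_2$ of a GHS, call a cell \emph{good} if
$\delta_{(q_1,x)}\bis\delta_{(q_2,x)}$ for every $x$ in it. The following is our main
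result.

\begin{theorem}\label{thm:main}
Let $q_1,q_2$ be stable modes of a GHS.

(1) The set $\{x:\delta_{(q_1,x)}\bis\delta_{(q_2,x)}\}$ is the union of the good cells
and a null set.

(2) The good cells can be computed.

(3) Suppose there are no internal modes. Then the good cells can be computed in
polynomial time for each fixed $d$. For arbitrary $d$, one can decide in polynomial
space whether a given cell is good, and whether all cells are. If a cell is not good,
then a single word of length at most $N$ has different survival probabilities from
$(q_1,x)$ and $(q_2,x)$ for almost every $x$ in it.
\end{theorem}
\begin{proof}
Take the scheme of the GHS and a cell $C$. By \eqref{eq:trace}, Lemma~\ref{lem:scheme}
and Thm.~\ref{thm:char}, the cell is good if and only if all $\coef(w,\beta)$ vanish.
If $\coef(w,\beta)\ne0$, then Thm.~\ref{thm:char} shows that $w$ separates the two modes
at almost every point of $C$. Since $\bigcup\mathcal H$ is null, this proves (1).

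For (2), work over the monoid algebra $\Q[\Act^*\times\Phi^*]$ and put
\[
M=\sum_{a,\phi}M_{a,\phi}\cdot(a,\phi),\qquad
\eta=\sum_a\eta_a\cdot(a,\varepsilon).
\]
The coefficients of $\pi M^n\eta$ are the numbers $\coef(w,\beta)$ with $|\beta|=n$. By
Lemma~\ref{lem:hk} it suffices to test the finitely many $n<N$.

In (3) no label is $\varepsilon$. So $\coef(w,\phi_1\cdots\phi_n)$ vanishes unless
$w=a_1\cdots a_na$ has length $n+1$, and then it is the single product
$\pi M_{a_1,\phi_1}\cdots M_{a_n,\phi_n}\eta_a$. For each $a$ we must therefore test an
ordinary weighted automaton over $\Act\times\Phi$ for zeroness.
Lemmas~\ref{lem:build} and~\ref{lem:wa} give the length bound and, for fixed $d$,
polynomial time for each of the polynomially many cells. For arbitrary $d$ the
automaton has exponential size. We run the polylogarithmic-space test of
Lemma~\ref{lem:wa} on it and recompute its entries when they are needed. Cells are
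enumerated as feasible sign vectors. This uses polynomial space. \qed
\end{proof}

\begin{corollary}\label{cor:scale}
The good cells do not change when all covariances of a GHS are multiplied by the same
rational $t>0$.
\end{corollary}
\begin{proof}
Each $\ell\in\mathcal L$ becomes $t^{-1/2}\ell$, which changes neither $j(P,\ell)$ nor
$\eta_a$. The first letter $\phi$ of a word becomes $t^{-1/2}\phi$, and each later letter
$\phi$ becomes $x\mapsto t^{-1/2}\phi(t^{1/2}x)$. Both substitutions are injective, so
the coefficients are only renamed. \qed
\end{proof}

\subsection{Unbounded Reachability}\label{sec:reach}
Consider a GHS in which all modes are internal except for one \emph{goal} mode without
outgoing edges. Let $R(q,x)$ be the probability of ever reaching the goal from $(q,x)$.
This covers reach-avoid problems in which the safe set and the target are finite unions
of guards. The function $R$ solves a system of integral equations.

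\begin{theorem}\label{thm:reach}
For such a GHS, internal modes $q_1,q_2$ and a cell $C$, exactly one of the following
holds.

(1) For every $x\in C$ and every $n$, the goal is reached in exactly $n$ steps with the
same probability from $(q_1,x)$ and from $(q_2,x)$.

(2) $R(q_1,x)\ne R(q_2,x)$ for almost every $x\in C$.

\noindent
Which one holds can be decided in polynomial time for fixed $d$, and in polynomial
space in general.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scheme} we have $R(q_i,\cdot)=V_\varepsilon(q_i)$. The alternative is
Thm.~\ref{thm:char} for $w=\varepsilon$. The coefficients
$\pi M_{\varepsilon,\phi_1}\cdots M_{\varepsilon,\phi_n}\eta_\varepsilon$ are those of an
ordinary weighted automaton over $\Phi$, which we test as in Thm.~\ref{thm:main}(3).
\qed
\end{proof}

\subsection{Given Initial Distributions}\label{sec:given}
So far the starting point varied and only survival was observed. We can also fix the
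start and observe the final position. The \emph{observed LMP} of a GHS has one more
action $t_B$ for each rational box $B\subseteq\R^d$. If $x\in B$, this action takes
$(q,x)$ to a new state in which every action blocks. Otherwise it blocks. The action
set is still countable. Boxes determine a finite measure, so by \eqref{eq:trace} we have
$\mu\bis\nu$ in the observed LMP exactly when $\mu_w$ and $\nu_w$ have the same marginal
on $\R^d$ for every $w\in\Act^*$. The mode and the earlier positions remain unobserved.

\begin{theorem}\label{thm:given}
Consider a GHS with affine updates and no internal modes. Let $\mu,\nu$ be finitely
supported subdistributions on $Q\times\Q^d$ with rational masses. Whether $\mu\bis\nu$
in the observed LMP can be decided in polynomial time for fixed $d$, and in polynomial
space in general.
\end{theorem}

\subsection{Lower Bounds}\label{sec:lower}
The space bound of Thm.~\ref{thm:main} is matched already by very simple dynamics.

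\begin{theorem}\label{thm:hard}
For GHSs without internal modes, with $d$ part of the input, deciding whether
$\delta_{(q_1,x)}\bis\delta_{(q_2,x)}$ for almost every $x$ is PSPACE-complete. Hardness
holds even if all guards are boxes, all updates are signed permutations of the
coordinates, and all covariances are $I$.
\end{theorem}

By Cor.~\ref{cor:scale}, the problem stays the same however far the noise is scaled
down. A standard encoding shows that it changes at zero.

\begin{proposition}
If all covariances in Def.~\ref{def:ghs} are replaced by $0$, then bisimilarity of two
modes at almost every point is undecidable, already for $d=2$, invertible linear updates
and no internal modes.
\end{proposition}
\begin{proof}
Given a two-counter machine, represent the counter value $n$ by any number in
$(2^{-n-1},2^{-n})$. Increment halves a coordinate, decrement doubles it, and the zero
test compares it with $\frac12$. All guards lie in $(0,1)^2$. An action $a$ executes one
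instruction, and the edge leaving the start mode has guard $(\frac12,1)^2$. Take two
copies of this system, and enable an action $b$ in the halting mode of the first copy
only. The two start modes are bisimilar almost everywhere if and only if the machine
does not halt from zero counters. \qed
\end{proof}

\section{Conclusion}
For Gaussian hybrid systems, almost-everywhere distribution-based bisimilarity and
almost-everywhere equality of reachability probabilities reduce exactly to questions
about a finite weighted automaton. With rational data and an invertible matrix $A$,
this decides the question of Example~\ref{ex:rooms}.

We have not decided membership in the exceptional null set of Thm.~\ref{thm:main}. For
words of length two, that problem already asks whether two rational polytopes have the
same Gaussian measure, and we know of no algorithm for this. Our proofs also do not
cover unbounded guards, curved guards, or updates without a polynomial inverse in
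dimension at least two. For polynomial updates whose Jacobian determinant is not
identically zero, the missing ingredient is an analogue of Lemma~\ref{lem:sep} for
densities in $\mathcal U$.

\appendix

\section{Basics on Entire Functions and Weighted Automata}\label{app:facts}
The zero set in $\R^d$ of a non-zero function in $\mathcal O$ is a Lebesgue null set.
If $\mu\ne0$ is a finite signed measure with bounded support, then $\gamma*\mu$ lies in
$\mathcal O$, and it is non-zero because the Fourier transform of $\gamma$ has no zeros.

\begin{lemma}[Borel]\label{lem:borel}
Let $m\ge1$, let $g_1,\dots,g_r$ be polynomials on $\mathbb C^d$ with $\deg(g_i-g_j)>m$
for $i\ne j$, and let $f_1,\dots,f_r$ be entire with $|f_i(z)|\le K\exp(K|z|^m)$ for some
$K$. If $\sum_if_ie^{g_i}=0$, then all $f_i$ are zero.
\end{lemma}
For $d=1$ this is a case of Borel's theorem~\cite[Thm.~1.52]{YY03}, whose hypothesis is
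that every $f_i$ has smaller order than every $e^{g_j-g_l}$ with $j\ne l$. For $d>1$,
apply it on the lines $t\mapsto tv$ for which no leading form of a difference $g_i-g_j$
vanishes at $v$. The union of these lines is dense.

\begin{lemma}[\cite{Sch61,Tz92}]\label{lem:wa}
Let $\pi$, $\eta$ and finitely many $M_z$ be a rational row vector, column vector and
matrices of dimension at most $N$. If $\pi M_{z_1}\cdots M_{z_n}\eta=0$ for all words
with $n<N$, then this holds for all words. This can be tested in polynomial time, and
also in polylogarithmic space.
\end{lemma}
For the space bound, note that the sum of the squared values of the words of length $n$
is $(\pi\otimes\pi)(\sum_zM_z\otimes M_z)^n(\eta\otimes\eta)$, and that matrix powers are
computable in uniform $\mathrm{NC}^2$~\cite{Cook85}.

\begin{lemma}[\cite{HK91}, see also \cite{Wor13}]\label{lem:hk}
For finite alphabets $X$ and $Y$, the algebra $\Q[X^*\times Y^*]$ embeds in a division
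ring. Hence, for $\pi,M,\eta$ of dimension at most $N$ over this algebra, $\pi M^n\eta=0$
for all $n<N$ implies $\pi M^n\eta=0$ for all $n$.
\end{lemma}

\begin{lemma}[\cite{Bes40}]\label{lem:roots}
If $r_1,\dots,r_n$ are positive rationals and no quotient $r_i/r_j$ with $i\ne j$ is a
rational square, then $\sqrt{r_1},\dots,\sqrt{r_n}$ are linearly independent over $\Q$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:sep}}
\begin{proof}
An admissible map tends to infinity as $|x|\to\infty$, and each $\gamma*\mu_i$ vanishes
at infinity. So $c=0$.

Suppose the claim fails, and take a counterexample with $r$ minimal. Then every $\mu_i$
is non-zero, and no proper non-empty subsum vanishes. Each single term is non-zero,
because $\gamma*\mu_i$ is a non-zero analytic function and the image of $\phi_i$ has
interior points. Hence $r\ge2$. If $d\ge2$, we compose the identity on the right with
$\phi_1^{-1}$. This preserves all hypotheses, so in that case we may assume that
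$\phi_1$ is the identity map.

Let $m=\max_i\deg\phi_i\ge1$, and let $\sigma_i$ be the sum of the squares of the
components of $\phi_i$. Then
\[
(\gamma*\mu_i)\circ\phi_i=e^{-\sigma_i/2}\,(E_i\circ\phi_i),\qquad
E_i(z)=(2\pi)^{-d/2}\int e^{z\cdot y-|y|^2/2}\,\mu_i(\mathrm{d}y).
\]
Since $\mu_i$ has bounded support, $E_i$ is entire and
$|E_i(\phi_i(z))|\le K\exp(K|z|^m)$ on $\mathbb C^d$ for some $K$. The assumed identity
extends to $\mathbb C^d$.

Put $i$ and $j$ in the same class if $\deg(\sigma_i-\sigma_j)\le m$. The sum over the
class of $i$ is $e^{-\sigma_i/2}$ times an entire function that obeys a bound of the
same form. By Lemma~\ref{lem:borel} the sum over each class vanishes. By minimality
there is only one class:
\begin{equation}\label{eq:oneclass}
\deg(\sigma_i-\sigma_j)\le m\quad\text{for all }i,j .
\end{equation}
The $\phi_i$ have real coefficients, so $\deg\sigma_i=2\deg\phi_i$. Some $\sigma_i$ has
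degree $2m>m$. By \eqref{eq:oneclass} all of them do, so every $\phi_i$ has degree $m$.

If $d\ge2$, then $m=\deg\phi_1=1$. So $\phi_2(x)=Ax+b$, and \eqref{eq:oneclass} gives
$|Ax|^2=|x|^2$. Thus $\phi_2$ is an isometry and is congruent to $\phi_1$.

If $d=1$, then $(\phi_1-\phi_2)(\phi_1+\phi_2)$ has degree at most $m$. One factor has
degree $m$, so the other is constant. Thus $\phi_2=\pm\phi_1+b$ is congruent to
$\phi_1$.

Both cases contradict the hypothesis. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:deriv}}
\begin{proof}
For admissible $\phi$ let $\mathcal D_\phi=\{(\gamma*u)\circ\phi:u\in\mathcal U\}$. For
every isometry $\iota$,
\begin{equation}\label{eq:iso}
(\gamma*u)\circ\phi=\bigl(\gamma*(u\circ\iota^{-1})\bigr)\circ(\iota\circ\phi).
\end{equation}
So $\mathcal D_\phi$ depends only on the congruence class of $\phi$.

We claim that $\mathcal D$ is the direct sum of $\mathcal K$ and of one $\mathcal D_\phi$
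for each class, and that $u\mapsto(\gamma*u)\circ\phi$ is injective. Suppose
$\theta+\sum_i(\gamma*u_i)\circ\phi_i=0$ with $\theta\in\mathcal K$ and pairwise
non-congruent $\phi_i$. We have
$\gamma\circ\iota\circ\phi=(\gamma*\delta_{\iota^{-1}(0)})\circ\phi$. So, after adding
terms with $u_i=0$, we can write $\theta=c+\sum_i(\gamma*\nu_i)\circ\phi_i$ with finitely
supported $\nu_i$. Lemma~\ref{lem:sep} gives $c=0$ and $\nu_i+u_i\,\mathrm{d}x=0$. The
first summand is atomic and the second is absolutely continuous, so both vanish. This
proves the claim.

For $f\in\mathcal D$, let $\kappa f$ be its component in $\mathcal K$. Write its component
in $\mathcal D_\phi$ as $(\gamma*u)\circ\phi$, and put $D_\phi f=Ju$. These maps are well
defined and linear, and (1) holds.

For (2), every $\Sigma$-frame $\ell$ satisfies
\[
(G_\Sigma u)\circ F=\bigl(\gamma*(u\circ\ell^{-1})\bigr)\circ(\ell\circ F).
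\]
The $\Sigma$-frames are exactly the maps $\iota\circ\ell$ with $\iota$ an isometry. So
the maps $\ell\circ F$ form one congruence class. The map $\ell\circ F$ determines
$\ell$, because the image of $F$ has interior points. This gives (2).

For (3), let $(\gamma*u)\circ\phi$ be a component of $f$. By \eqref{eq:iso},
$J(u\circ\iota^{-1})=D_{\iota\circ\phi}f=0$ for every isometry $\iota$. If $s$ is the
$\mathcal O$-valued step function of $u$, then \eqref{eq:J} gives
$J(u\circ\iota^{-1})=\bigl(\partial^d(s\circ\iota^{-1})\bigr)\circ\iota^{-1}$. By
Lemma~\ref{lem:jump}(2) we get $s=0$, and so $u=0$. Thus all components of $f$ vanish.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}
\begin{proof}
By convergence we may sum \eqref{eq:Vn} over $n$, which gives
\begin{equation}\label{eq:V}
V_w(q)=V^1_w(q)+\sum_{e,w':\ q_e=q,\ w=a_ew'}
c_e\,1_{P_e}\cdot\bigl(G_{\Sigma_e}V_{w'}(q'_e)\bigr)\circ F_e .
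\end{equation}
All $V_w(q)$ and $V^n_w(q)$ are bounded and have bounded support, so their Gaussian
convolutions are entire. By \eqref{eq:V1}, \eqref{eq:Vn} and \eqref{eq:V}, they
therefore lie in $\mathcal U$ and agree with an entire function on each cell of
$\mathcal H$.

Define a column vector $\Psi_w$ over $\mathcal O$, indexed by the states of the corner
automaton. For $\ell\in\mathcal L$ put $\Psi_w(q,\ell)=J(V_w(q)\circ\ell^{-1})$. Let
$\Psi_w(q,*)$ be the entire function that agrees with $V_w(q)$ on $C$. Define $\Psi^n_w$
from $V^n_w$ in the same way. Put $\eta_w=0$ for $|w|\ge2$. From \eqref{eq:J} and
\eqref{eq:V} we get, for every $\ell\in\mathcal L\cup\{*\}$,
\[
\Psi_w(q,\ell)=\eta_w(q,\ell)+\sum_{e,w':\ q_e=q,\ w=a_ew'}
c_e\,j(P_e,\ell)\,\bigl(G_{\Sigma_e}V_{w'}(q'_e)\bigr)\circ F_e\circ\ell^{-1}.
\]
So all entries of $\Psi_w$ lie in $\mathcal D$.

Apply Prop.~\ref{prop:deriv}(2) to the term of $e$, with $F=F_e\circ\ell^{-1}$. Its
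image under $D_\phi$ is zero unless $\phi=\ell'\circ F_e\circ\ell^{-1}$ for a
$\Sigma_e$-frame $\ell'$. In that case the image is
$c_e\,j(P_e,\ell)\,J(V_{w'}(q'_e)\circ\ell'^{-1})$. By Lemma~\ref{lem:jump}(1) this is
zero unless $\ell'\in\mathcal L$. Therefore, entry by entry,
\begin{equation}\label{eq:step}
\kappa\Psi_w=\eta_w,\qquad D_\phi\Psi_w=\sum_{w=aw'}M_{a,\phi}\Psi_{w'},
\end{equation}
where $a$ ranges over $\Act\cup\{\varepsilon\}$. The same computation, started from
\eqref{eq:V1} and \eqref{eq:Vn}, shows that all entries of $\Psi^n_w$ lie in $\mathcal D$
and that, for $n\ge1$,
\begin{equation}\label{eq:stepn}
\Psi^1_w=\eta_w,\qquad\kappa\Psi^{n+1}_w=0,\qquad
D_\phi\Psi^{n+1}_w=\sum_{w=aw'}M_{a,\phi}\Psi^n_{w'} .
\end{equation}
Equation \eqref{eq:step} comes from the finite sum \eqref{eq:V}, so no continuity of
$D_\phi$ is needed.

(1)$\Rightarrow$(3). The entire function $\pi\Psi_w$ agrees with $V_w(q_1)-V_w(q_2)$ on
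$C$. It vanishes on a set of positive measure, so it is zero. By \eqref{eq:step} the
operators $D_\phi$ can be applied to it repeatedly, and
\[
\coef(w,\phi_1\cdots\phi_n)=\kappa D_{\phi_n}\cdots D_{\phi_1}(\pi\Psi_w)=0 .
\]

(3)$\Rightarrow$(2). Fix $n\ge0$. We show by downward induction on $i=n,\dots,0$ that
$f=D_{\phi_i}\cdots D_{\phi_1}(\pi\Psi^{n+1}_w)$ is zero for all admissible
$\phi_1,\dots,\phi_i$. Let $i=n$. By \eqref{eq:stepn}, $f$ is zero if some letter is
outside $\Phi$, and otherwise $f=\coef(w,\phi_1\cdots\phi_n)=0$. Let $i<n$. Then $f$ is a
linear combination of entries of vectors $\Psi^{n+1-i}_{w'}$ with $n+1-i\ge2$. So
$f\in\mathcal D$ and $\kappa f=0$. By the induction hypothesis $D_\phi f=0$ for all
$\phi$, and Prop.~\ref{prop:deriv}(3) gives $f=0$. The case $i=0$ says that
$V^{n+1}_w(q_1)=V^{n+1}_w(q_2)$ on $C$.

(2)$\Rightarrow$(1). Sum over $n$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:build}}
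\begin{proof}
Let $\ell$ be a $\Sigma$-frame adapted through $H_1,\dots,H_d$, and let $g_i$ be a
rational affine form that defines $H_i$. Since $H_1\cap\dots\cap H_d$ is a point, the
linear parts of the $g_i$ are independent. The form $\ell_i$ vanishes on
$H_i\cap\dots\cap H_d$, so it is a linear combination of $g_i,\dots,g_d$. The condition
$L\Sigma L^\top=I$ says that the linear parts of the $\ell_i$ are orthonormal for the
inner product $\xi^\top\Sigma\zeta$. So, up to $d$ signs, $\ell$ is the result of the
Gram--Schmidt process on $g_d,\dots,g_1$. Conversely, each such result is an adapted
frame. This gives $|\mathcal L|\le k(2h)^d$. It also gives, in polynomial time, a
factorisation
\begin{equation}\label{eq:frame}
\ell=\mathrm{diag}(r_1,\dots,r_d)^{-1/2}\circ\lambda
\end{equation}
with positive rationals $r_i$ and a rational affine bijection $\lambda$.

By \eqref{eq:frame}, each coefficient of $\ell'\circ F_e\circ\ell^{-1}$ is the
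corresponding coefficient of the rational map $\lambda'\circ F_e\circ\lambda^{-1}$ times
the square root of a positive rational. We store its sign and its square. In this form
frames and letters can be computed and compared in polynomial time.

Positive diagonal scalings do not change jumps, so $j(P,\ell)=j(P,\lambda)$. Unfolding
$\partial^d$ shows that $j(P,\lambda)$ is the sum of $s_1\cdots s_d$ over those
$s\in\{\pm1\}^d$ for which $(s_1t_1,\dots,s_dt_d)\in\lambda(P)$ when
$1\gg t_1\gg\dots\gg t_d>0$. An inequality $\alpha_0+\sum_i\alpha_iy_i>0$ holds at these
points if and only if the first non-zero number among
$\alpha_0,s_1\alpha_1,\dots,s_d\alpha_d$ is positive. So $j(P,\ell)$ is a sum of $2^d$
terms, each computable in polynomial time.

Name a frame by a covariance, a tuple of hyperplanes and a sign vector. Name a letter by
an edge and two frames, of which the first may be $*$. Among the names of one object,
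keep the lexicographically least. All enumerations above take polynomial space, and
polynomial time when $d$ is fixed. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:given}}
\begin{proof}
The marginals for $w=\varepsilon$ are finitely supported and are compared directly. For
$w\ne\varepsilon$, let $f_w(q)\in\mathcal O$ be the density of $\mu_w$ in mode $q$. For a
single action $a$, the function $f_a(q)$ is an explicit rational combination of
Gaussian densities with rational means and covariances, so it lies in $\mathcal K$.

Let $\hat c_e=c_e/|\det A_e|$, where $A_e$ is the linear part of $F_e$. For
$w\ne\varepsilon$, a change of variables gives
\begin{gather*}
f_{wa}(q)=\sum_{e:\ q'_e=q,\ a_e=a}G_{\Sigma_e}u_w(e),\\
\text{where}\quad u_w(e)=\hat c_e\,1_{F_e(P_e)}\cdot\bigl(f_w(q_e)\circ F_e^{-1}\bigr).
\end{gather*}
The sets $F_e(P_e)$ are guards, because the updates are affine.

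We build a scheme whose modes are the edges of the GHS and one root $o$.
\begin{itemize}
\item Whenever $q'_{e'}=q_e$, there is an edge from $e$ to $e'$ with label $a_{e'}$,
guard $F_e(P_e)$, weight $\hat c_e$, update $F_e^{-1}$ and covariance $\Sigma_{e'}$.
\item For all $e$ and $a\in\Act$, there is an exit
$\bigl(e,a,F_e(P_e),\hat c_e\,f_a(q_e)\circ F_e^{-1}\bigr)$.
\item For every $e'$, there is an edge from $o$ to $e'$ with label $a_{e'}$, guard
$(0,1)^d$, weight $1$, the identity as update, and covariance $\Sigma_{e'}$.
\item For every $a\in\Act$, there is an exit $\bigl(o,a,(0,1)^d,\sum_qf_a(q)\bigr)$.
\end{itemize}
No label is $\varepsilon$, so the scheme is convergent. Let $\tilde w$ be $w$ written
backwards. Induction on $|w|\ge1$ gives
\[
V_{\tilde w}(e)=u_w(e),\qquad V_{\tilde w}(o)=1_{(0,1)^d}\sum_qf_w(q).
\]
Build the same scheme for $\nu$ and take the disjoint union. The marginal densities are
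entire, so they agree everywhere as soon as they agree on one cell
$C\subseteq(0,1)^d$. Apply Thm.~\ref{thm:char} to the two roots and $C$. It shows that
the marginals agree for all $w\ne\varepsilon$ if and only if all coefficients of the
corner automaton vanish.

It remains to express the final vectors by rational numbers. By \eqref{eq:frame}, each
of their entries is an explicit rational combination of functions
\[
(2\pi)^{-d/2}\sqrt r\,\exp\bigl(-\tfrac12(x-v)^\top T(x-v)\bigr),
\]
where $r$ is a positive rational, $T$ is positive definite, and the entries of $v$ and
$T$ have rational squares. The exponentials for distinct pairs $(v,T)$ are linearly
independent over $\R$. Indeed, the maps $x\mapsto T^{1/2}x$ for distinct $T$ are
non-congruent, so Lemma~\ref{lem:sep} applies with finitely supported measures. Group
the functions by $(v,T)$ and by the class of $r$ modulo rational squares. This takes
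polynomial time for each comparison. Functions in one group are rational multiples of
each other. By Lemma~\ref{lem:roots}, one representative from each group gives a family
that is linearly independent over $\Q$. For each coordinate in this family we obtain a
rational weighted automaton, which we test as in Thm.~\ref{thm:main}(3). \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Membership in PSPACE is part of Thm.~\ref{thm:main}.

For hardness, consider a finite graph with an initial vertex $p_0$ and a final vertex
$p_f$. Each arc carries an instruction on $d$ bits: either swap two bits, or test that
bit $i$ equals $b$. Call a path \emph{feasible} if some initial bit vector passes all
its tests. It is PSPACE-hard to decide whether a feasible path from $p_0$ to $p_f$
exists. To simulate a space-bounded machine with a binary tape, keep its state and head
position in the vertex. Store each tape bit next to its complement, so that a swap flips
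it, and fix the input by initial tests.

We build a GHS with modes $(p,s)$, where $p$ is a vertex and $s=\pm1$, and one further
mode without edges. Its actions are the arcs and an action $\mathit{end}$. All
covariances are $I$. Let $B=(-1,1)^d$.
\begin{itemize}
\item A swap arc from $p$ to $p'$ gives an edge from $(p,s)$ to $(p',s)$ with guard $B$
and weight $1$. Its update swaps the two coordinates.
\item An arc from $p$ to $p'$ that tests bit $i$ for the value $b$ gives two edges from
$(p,s)$, with guard $B$ and weight $\frac12$. One has the identity as update and target
$(p',s)$. The other negates $x_i$ and has target $(p',(-1)^bs)$.
\item The only $\mathit{end}$-edge goes from $(p_f,+1)$ to the mode without edges. It has
guard $(0,1)^d$, weight $1$ and the identity as update.
\end{itemize}
Let $q_1=(p_0,+1)$, $q_2=(p_0,-1)$ and $\Delta_w=V_w(q_1)-V_w(q_2)$. If $w$ does not
contain $\mathit{end}$, then $\Delta_w=0$ by symmetry. If it does, both survival
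probabilities are zero unless $w=z\cdot\mathit{end}$ for a path $z$ from $p_0$ to $p_f$.

Let $Kf=1_B\,G_If$. This operator commutes with signed permutations of the coordinates.
By Appendix~\ref{app:facts} it is injective on bounded functions with bounded support,
taken up to null sets. For a path $z=z_1\cdots z_n$ from $p_0$ to $p_f$, \eqref{eq:Vn}
gives
\[
\Delta_{z\cdot\mathit{end}}=K^n\,\Pi_{z_1}\cdots\Pi_{z_n}1_{(0,1)^d}.
\]
Here $\Pi$ of a swap exchanges two variables. For a test, $\Pi$ is the projection onto
the functions that are even in $x_i$ if $b=0$, and odd in $x_i$ if $b=1$.

For $y\in\{0,1\}^d$ put $\chi_y=2^{-d}1_B\prod_{i:\,y_i=1}\mathrm{sgn}(x_i)$. These
functions are linearly independent, and $1_{(0,1)^d}=\sum_y\chi_y$ almost everywhere. A
swap permutes the $\chi_y$ as it permutes the bit vectors. A test keeps $\chi_y$ if $y$
passes it, and sends $\chi_y$ to zero otherwise. So $\Delta_{z\cdot\mathit{end}}$ is
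non-zero on a set of positive measure exactly when some bit vector passes the
instructions of $z$ in reverse order. Swaps are their own inverses, so this holds
exactly when $z$ is feasible.

Thus $q_1$ and $q_2$ are bisimilar almost everywhere if and only if there is no feasible
path from $p_0$ to $p_f$. Since PSPACE is closed under complement, the problem is
PSPACE-hard. \qed
\end{proof}

\end{document}
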